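# Where GIST Stands: Exact Expressiveness Bounds for Intersection Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

The structural encoding of a Graph Transformer decides which graphs it can tell apart. GIST encodes a node pair by the intersection sizes of its neighborhoods up to radius $k$. It is known to refine shortest-path distance, and to separate one graph pair missed by resistance distance and by short random walks. We replace these comparisons by a characterization. For every $k$, we determine which homomorphism counts GIST refinement determines. Under a standard closure condition, we also determine which homomorphism-counting tests subsume it. One round of radius-2 GIST separates two 36-node graphs that defeat resistance distance, random walks of all lengths, eigenspace projections, and local 2-FWL. Conversely, resistance distance separates graphs that GIST misses at every radius and depth. This proves the incomparability conjecture of the paper that introduced GIST.

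## 1 Introduction

Graph Transformers receive topology through labels on node pairs. Common choices are shortest-path distance (SPD) and resistance distance (RD) (Zhang et al., 2023b), relative random walk probabilities (RRWP) (Ma et al., 2023), and eigenspace projections (Zhang et al., 2024b). Building on Chamberlain et al. (2023), Anonymous (n.d.) proposed GIST, which uses neighborhood intersection sizes.

Their Theorem 3.3 shows that GIST($n-1$) is more expressive than SPD. It also gives a graph pair that GIST separates while RD and RRWP do not. All tests there run for one round, and the proof for RRWP covers walks of at most two steps. The authors conjecture that RD can also separate graphs that GIST cannot.

These statements leave open **which models subsume GIST** and **which models GIST subsumes**. Our contributions are:

- We give **optimal lower and upper bounds** on GIST refinement in terms of homomorphism counts, at every radius.
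- We show that one round at **radius 2** escapes SPD, RD, untruncated RRWP and eigenspace projections, even when these are combined and iterated. It also escapes local 2-FWL, and hence node-based subgraph GNNs.
- We **prove the conjecture**, on graphs of maximum degree 3, and show that GIST is also incomparable with RRWP(3).

## 2 Motivation

**Challenge 1. Comparing with Many Models at Once.** Many architectures are exactly as strong as the homomorphism counts from some class of patterns (Zhang et al., 2024a; Gai et al., 2025). Two such models can be compared by set inclusion. GIST has no such description for $k\ge2$ (Corollary 3.5), so we need the best class on each side of it.

**Challenge 2. Existence Replaces Counting.** A neighborhood records that a short path exists, but not how many there are. It is therefore unclear which patterns a model must count to reproduce GIST.

**Observation 1: A Universal Node Erases the Radius.** After adding a node adjacent to all others, every neighborhood of radius at least 2 is the whole graph. Pattern counts that GIST determines on all graphs must then come from radius 1.

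**Observation 2: Existence Still Detects Parity.** The event that one of several parallel paths is present is a Boolean OR, whose top Fourier coefficient is nonzero. Intersection sizes can therefore detect a parity spread over all the paths.

## 3 GIST Among the Refinement Tests

**Notation:** Graphs are finite and simple. We write $d(u,v)$ for distance and $N_a(u)=\{w:d(u,w)\le a\}$. The adjacency and degree matrices are $A$ and $D$, with $L=D-A$ and $M=D^{-1}A$. The number of homomorphisms $F\to G$ is $\hom(F,G)$. The test $\mathrm{Hom}(\mathcal F)$ compares these numbers for all $F\in\mathcal F$. One test *subsumes* another if it distinguishes every pair that the other does.

### 3.1 The Tests

The formulas defining GIST (Anonymous, n.d., Definition 3.1) are an invertible linear transformation of
$$S_k(u,v)=\big(|N_a(u)\cap N_b(v)|,\ |N_a(u)|,\ |N_b(v)|\big)_{1\le a,b\le k}.$$
We use this form, with exact counts. The case $k=\infty$ is equivalent to $k=n-1$.

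**Definition 3.1** (Refinement). For a pair label $\lambda$, the test $\lambda$-WL starts from a constant coloring and repeats
$$\chi_{t+1}(u)=\big(\chi_t(u),\{\!\{(\lambda(u,v),\chi_t(v)):v\in V\}\!\}\big).$$
It distinguishes two graphs if their color multisets differ in some round. **GIST($k$)** is the first round with label $S_k$. **GIST-WL($k$)** is the full test with label $\lambda_k(u,v)=(\mathbf 1[u=v],A_{uv},S_k(u,v))$.

GIST($k$) is the original encoding. GIST-WL($k$) subsumes it, and models stacked layers that also see the edges. We compare them with three kinds of tests.

- RD uses the label $L^+_{uu}+L^+_{vv}-2L^+_{uv}$, and RRWP($j$) uses $(I_{uv},M_{uv},\dots,M^{j-1}_{uv})$.
- **Joint-WL** uses, all together, SPD, RD, RRWP of every length, and the eigenvalues and eigenprojection entries of $A$, $L$ and $D^{-1/2}LD^{-1/2}$.
- **LFWL($r$)** colors node pairs, starting from equality and adjacency. It repeatedly appends to $\chi(u,v)$ the multiset
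$$\{\!\{(\chi(u,w),\chi(w,v)):w\in N_r(u)\cup N_r(v)\}\!\}.$$

LFWL(1) is the test SLFWL(2) of Zhang et al. (2023a). They prove that it subsumes all node-based subgraph GNNs in their framework.

### 3.2 The Patterns

**Definition 3.2** (Link trees). A *$k$-bundle* between two nodes is a nonempty family of internally disjoint paths between them, each of length at most $k$. A *$k$-link* between *poles* $x,y$ consists of an optional edge $xy$ and any number of *hubs*. Each hub is joined to $x$ by one $k$-bundle and to $y$ by another. These parts are otherwise disjoint, and a link must have an edge.

The class $\mathcal T_k$ consists of the graphs obtained from a tree, possibly $K_1$, by replacing each edge with a $k$-link. We put $\mathcal T_\infty=\bigcup_k\mathcal T_k$.

For example, the 1-links are $K_2$, $K_{2,m}$ and $K_{1,1,m}$.

**Definition 3.3** (Parity pairs; Cai et al., 1992; Fürer, 2001; Roberson, 2022). Let $F$ be connected with at least one edge, and let $\tau\in\mathbb F_2^{E(F)}$. The graph $X(F,\tau)$ has nodes $(x,\alpha)$, where $x\in V(F)$ and $\alpha$ is an even-weight $\mathbb F_2$-vector on the edges at $x$. Nodes $(x,\alpha)$ and $(y,\beta)$ are adjacent when $e=xy$ is an edge and $\alpha_e+\beta_e=\tau_e$.

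Up to isomorphism this graph depends only on the parity $|\tau|$, which gives a pair $X_0(F),X_1(F)$. A class $\mathcal F$ is *parity-closed* if it contains $K_1$ and every $F$ whose pair is distinguished by $\mathrm{Hom}(\mathcal F)$.

This is Roberson's closure under weak oddomorphisms, for connected targets. It holds for planar graphs and for graphs of bounded degree, treewidth, pathwidth or treedepth (see Neuen & Seppelt, 2026). Zhang et al. (2024a) use the same pairs to prove their pattern classes maximal.

### 3.3 The Exact Expressiveness of GIST

**Theorem 3.4.** *Let $1\le k\le\infty$.*

1. *(What GIST subsumes.) Let $p=\sum_F a_F\hom(F,\cdot)$ be a finite sum over non-isomorphic graphs, with all $a_F\neq0$. GIST-WL($k$) determines $p$ if and only if every component of every $F$ in the sum lies in $\mathcal T_1$.*
2. *(What subsumes GIST.) $\mathrm{Hom}(\mathcal T_k)$ subsumes GIST-WL($k$). For a parity-closed class $\mathcal F$, the test $\mathrm{Hom}(\mathcal F)$ subsumes GIST-WL($k$) if and only if $\mathcal T_k\subseteq\mathcal F$.*
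3. *(Separation in one round.) For finite $k\ge2$, there are two connected graphs on $12k+12$ nodes that GIST($k$) distinguishes, while Joint-WL and LFWL($k-1$) do not. The radius is optimal: for all finite $k\ge1$, LFWL($k$) subsumes GIST-WL($k$) on connected graphs.*
4. *(Incomparability.) One round of RD distinguishes two connected 84-node graphs of maximum degree 3 that GIST-WL($\infty$) does not. One round of RRWP(3) distinguishes two connected 15-node graphs that GIST-WL($\infty$) does not.*

Item 3 with $k=2$ strengthens all three earlier separations with a single pair. Item 4 proves the conjecture. Its walk length is optimal, since the label of RRWP(2) is a function of $\lambda_1$.

**Corollary 3.5.**

- *(a) At every radius, GIST-WL determines the number of $\ell$-cycles if and only if $\ell\le4$. In particular, it cannot count 5-rings or 6-rings on general graphs.*
- *(b) GIST-WL($k+1$) is strictly stronger than GIST-WL($k$) for every finite $k$.*
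- *(c) GIST-WL(1) is equivalent to $\mathrm{Hom}(\mathcal T_1)$. For $k\geq2$, GIST-WL($k$) is not equivalent to any $\mathrm{Hom}(\mathcal F)$.*

The proofs are in Appendix A.

## 4 Related Works

**Homomorphism Expressivity.** Dvořák (2010) and Dell et al. (2018) characterized the WL hierarchy by homomorphism counts. The closest predecessors of Items 1 and 2 are Zhang et al. (2024a), for subgraph and local GNNs, and Gai et al. (2025), for spectral invariants. The parallel trees of Gai et al. have one level of bundles, while link trees have two. Each of those models is described by a single class, whereas the optimal lower and upper classes for GIST differ when $k\ge2$. Van Dobben de Bruyn et al. (2026) show that a distance-based variant of fractional isomorphism has no homomorphism characterization, which is analogous to Corollary 3.5(c).

**Comparing Encodings.** Zhang et al. (2024b) bound spectral encodings by subgraph GNNs, and Flora et al. (2026) compare truncated encodings. Zhang et al. (2023a) separate local from full 2-FWL by pebble games on parity pairs. The indistinguishability argument in Item 3 follows their method. The new point is that one round of intersection sizes crosses this gap.

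**Borrowed Techniques.** Zhang et al. (2023b) use an added central node to defeat SPD. Isolating one term of a sum by tensor products follows Curticapean et al. (2017) and Seppelt (2024). The function-algebra argument in Item 2 is in the style of Grohe et al. (2022).

## 5 Conclusion

GIST-WL($k$) lies between $\mathrm{Hom}(\mathcal T_1)$ and $\mathrm{Hom}(\mathcal T_k)$. The lower bound is optimal among all classes, and the upper bound among parity-closed classes. We do not settle its optimality among arbitrary classes. A larger radius separates more graphs but determines no new homomorphism counts. GIST and the resistance and random-walk encodings each carry information that the other lacks.

## References

Anonymous. Get the GIST of graphs with intersection signature. Manuscript under review, n.d.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

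B. P. Chamberlain et al. Graph neural networks for link prediction with subgraph sketching. *ICLR*, 2023.

R. Curticapean, H. Dell, and D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.

H. Dell, M. Grohe, and G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.

J. van Dobben de Bruyn, J. Marquès, D. E. Roberson, T. Seppelt, G. L. Spitzer, and P. Zeman. Topological and geometric perspectives on homomorphism indistinguishability. arXiv:2610.07927, 2026.

Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 2010.

J. Flora, M. Black, W.-K. Wong, and A. Nayyeri. Understanding truncated positional encodings for graph neural networks. *ICML*, 2026.

M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.

J. Gai, Y. Du, B. Zhang, H. Maron, and L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025.

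M. Grohe, G. Rattan, and T. Seppelt. Homomorphism tensors and linear equations. *ICALP*, 2022.

L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

L. Ma et al. Graph inductive biases in transformers without message passing. *ICML*, 2023.

D. Neuen and T. Seppelt. Distinguishing graphs by counting homomorphisms from sparse graphs. arXiv:2601.18602, 2026.

D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.

T. Seppelt. Logical equivalences, homomorphism indistinguishability, and forbidden minors. *Information and Computation*, 2024.

B. Zhang, G. Feng, Y. Du, D. He, and L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. *ICML*, 2023a.

B. Zhang, S. Luo, L. Wang, and D. He. Rethinking the expressive power of GNNs via graph biconnectivity. *ICLR*, 2023b.

B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, and L. Wang. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. *ICLR*, 2024a.

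B. Zhang, L. Zhao, and H. Maron. On the expressive power of spectral invariant graph neural networks. *ICML*, 2024b.

# Appendix

## A Proofs

### A.1 Tools

A *$\lambda$-matching* between $G$ and $H$ is a nonempty relation $R\subseteq V(G)\times V(H)$ with the following property. For each $(u,u')\in R$, some bijection $f:V(G)\to V(H)$ satisfies $(v,f(v))\in R$ and $\lambda(u,v)=\lambda(u',f(v))$ for all $v$.

**Lemma A.1.**

*(a) If a $\lambda$-matching exists, then $\lambda$-WL does not distinguish $G$ and $H$.*

*(b) For a tree $T$ and real functions $g_{xy}$, GIST-WL($k$) determines the tree sum*
$$\sum_{(u_x)\in V^{V(T)}}\ \prod_{xy\in E(T)}g_{xy}\big(\lambda_k(u_x,u_y)\big).$$

*Proof.* (a) By induction, related nodes have equal colors in every round, and $R$ contains a bijection.

(b) Since $\lambda_k(u,v)$ determines $\lambda_k(v,u)$, we may orient $T$ away from a root. By induction on the height $t$, the sum with the root fixed at $u$ is a function of $\chi_t(u)$. ∎

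In $X(F,\tau)$, the nodes $(x,\alpha)$ form the *fiber over $x$*. Write $X_0=X(F,0)$ and $X_e=X(F,\mathbf 1_e)$. These graphs share their node set, and we take $X_1$ to be one fixed $X_e$. Tuples $\bar u$ in $X_0$ and $\bar u'$ in $X_1$ *agree off $e$* if a fiber-preserving isomorphism $X_1\to X_e$ sends $\bar u'$ to $\bar u$.

A *lift* of a homomorphism $\varphi:F'\to F$ is a homomorphism $F'\to X(F,\tau)$ that projects to $\varphi$. The next lemma is standard (Roberson, 2022).

**Lemma A.2.**

*(a) Suppose $e$ and $e'$ are joined by a sequence of edges in which consecutive edges meet outside $U\subseteq V(F)$. Then tuples over $U$ that agree off $e$ also agree off $e'$.*

*(b) Every $\varphi$ lifts to $X_0$. It has either equally many lifts to $X_1$ or none. The identity of $F$ has none.*

*Proof.* (a) If two edges meet at $x$, flip their two coordinates throughout the fiber over $x$. This moves the twist from one edge to the other and fixes all other fibers.

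(b) The lifts are the solutions of a linear system over $\mathbb F_2$. Only its right-hand side depends on $\tau$, and it is homogeneous for $\tau=0$. For the identity, summing all edge equations gives $0=|\tau|$. ∎

Thus $\hom(F',X_0)\ge\hom(F',X_1)$, with equality exactly when every $\varphi:F'\to F$ lifts to $X_1$.

**Lemma A.3** (Distances detect parity). *Let the connected graph $F$ be an edge-disjoint union of bundles between designated branch nodes. Suppose that all inner nodes of the paths are non-branch nodes of degree 2. Suppose also that the walks of length at most $k$ between the ends of each bundle are exactly its paths.*

*Let $Z(\tau)$ count the ways to choose one node of $X(F,\tau)$ over each branch node so that, for every bundle, the nodes chosen over its ends are within distance $k$. Then $Z(\tau)=z_0+z_1(-1)^{|\tau|}$ for constants $z_0$ and $z_1\ne0$.*

*Proof.* Let $P$ be a bundle path from $x$ to $y$, with first edge $e$ and last edge $e'$. It lifts to a path from $(x,\alpha)$ to $(y,\beta)$ exactly when
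$$s_P:=(-1)^{\alpha_e+\beta_{e'}+\sum_{f\in P}\tau_f}=1.$$
So the distance condition for a bundle has indicator $1-\prod_P(1-s_P)/2$.

Expand the product of these indicators as $\sum_Y c_Y\prod_{P\in Y}s_P$, where $Y$ ranges over sets of paths. Summing a term over the even vectors at a branch node gives zero unless $Y$ contains all or none of the paths ending there. By connectivity, only the empty set and the full set survive.

For the full set, $\prod_Ps_P=(-1)^{|\tau|}$. Its coefficient is the product over bundles of $-(-1/2)^m$, where $m$ is the number of paths in the bundle. This is nonzero. ∎

### A.2 Proof of Theorem 3.4

#### Item 1

We have $(A^2)_{uv}=|N_1(u)\cap N_1(v)|-2A_{uv}-\mathbf 1[u=v]$. For $F\in\mathcal T_1$, the count $\hom(F,\cdot)$ is a tree sum whose factors are monomials in $A_{uv}$ and $(A^2)_{uv}$. Homomorphism counts multiply over the components of the pattern, so Lemma A.1(b) gives sufficiency. Necessity takes three steps.

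**Step 1: If $F\notin\mathcal T_1$ is connected, then $X_0(F)$ and $X_1(F)$ have a $\lambda_1$-matching.**

For $x\neq y$, call an $x$–$y$ path *short* if it is an edge, or if it has two edges and its middle node has degree 2 in $F$. Suppose each 2-connected block were a union of short paths between two of its nodes. Replacing each such block by an edge would leave a tree, and so $F\in\mathcal T_1$. Hence some 2-connected block $K$ is not such a union. A short path with an edge in $K$ lies entirely in $K$. Therefore, for all $x\ne y$, some edge of $K$ lies on no short $x$–$y$ path.

Relate $u$ and $u'$ if they agree off some edge of $K$. Let them lie over $x$. Since $K-x$ is connected, Lemma A.2(a) shows that they agree off every edge of $K$.

For each $y\in V(F)$, choose $e\in E(K)$ on no short $x$–$y$ path, taking any edge of $K$ if $y=x$. Choose a fiber-preserving isomorphism $\psi:X_1\to X_e$ with $\psi(u')=u$, and put $f=\psi^{-1}$ on the fiber over $y$. Each $v$ over $y$ is then related to $f(v)$. It remains to check that $\lambda_1(u,v)$ is the same in $X_0$ and $X_e$.

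- Equality agrees, and adjacency agrees because $e\ne xy$.
- Degrees agree. Both ends of $e$ have degree at least 2. For any twist, a node has $2^{\deg w-2}$ neighbors over an adjacent $w$ of degree at least 2.
- Let $x\ne y$, and let $w$ be adjacent to both. If $\deg w\geq3$, then $u$ and $v$ have $2^{\deg w-3}$ common neighbors over $w$ for any twist. If $\deg w=2$, then $e$ is not incident with $w$.
- Let $x=y$. The common neighbors over $w$ are all or none of the neighbors of $u$ over $w$, according to whether $u$ and $v$ agree in coordinate $xw$.

**Step 2: Operations on matchings.**

Suppose $G$ and $H$ have a $\lambda_1$-matching, and let $J$ be any graph. The label $\lambda_1$ is equivalent to
$$\big(\mathbf 1[u=v],\ A_{uv},\ (A^2)_{uv},\ \deg u,\ \deg v\big).$$
Related nodes have equal degrees. Adding the identity relation on $J$ therefore gives a $\lambda_1$-matching between $G\sqcup J$ and $H\sqcup J$. All five entries are multiplicative under tensor products, so $G\times J$ and $H\times J$ have one too.

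Let $\hat G$ denote $G$ with a universal node added. In $\hat G$, every neighborhood of radius at least 2 is the whole graph. Radius-1 counts for old nodes increase by one, and labels involving the new node depend only on degrees. Relating the two new nodes thus gives a $\lambda_\infty$-matching between $\hat G$ and $\hat H$.

**Step 3: Isolating one pattern.**

Call a graph *good* if all its components lie in $\mathcal T_1$, and *bad* otherwise. Goodness survives node deletion. Deleting a hub shrinks or removes a link, and deleting a pole turns its adjacent hubs into leaves.

Suppose GIST-WL($k$) determines $p$, and let $F^*$ be a bad graph in the sum with the most nodes. Sorting homomorphisms by the preimage of the universal node gives
$$p(\hat G)=\sum_Fa_F\sum_{U\subseteq V(F)\text{ independent}}\hom(F-U,G)=:\sum_Fa'_F\hom(F,G).$$
Every larger graph in the original sum is good, so $a'_{F^*}=a_{F^*}\ne0$.

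Take a component $F_1\notin\mathcal T_1$ of $F^*$. Put $G=X_0(F_1)\sqcup F^*$ and $H=X_1(F_1)\sqcup F^*$. By Lemma A.2(b), each component $C$ of $F^*$ satisfies $\hom(C,G)\ge\hom(C,H)>0$, and the first inequality is strict for $C=F_1$. Hence $\hom(F^*,G)>\hom(F^*,H)$.

By Steps 1 and 2, $p(\widehat{G\times J})=p(\widehat{H\times J})$ for every $J$. That is,
$$\sum_Fa'_F\big(\hom(F,G)-\hom(F,H)\big)\hom(F,J)=0\qquad\text{for all }J.$$
The functions $\hom(F,\cdot)$ of non-isomorphic simple graphs are linearly independent (Lovász, 2012, Chapter 5). The coefficient at $F^*$ is nonzero, a contradiction. ∎

#### Item 2

**Upper bound.** Suppose $G$ and $H$ have equal counts from $\mathcal T_k$. They have equal order, so we may take $k$ finite.

For $a\le k$, let $Q_a(u,v)$ indicate the existence of a $u$–$v$ walk of length between 1 and $a$. By interpolation, $Q_a$ is an entrywise polynomial in $A+\dots+A^a$ with no constant term, and one polynomial serves both graphs. Since $(A_{uv})^2=A_{uv}$, it follows that $Q_a(u,v)$ is a linear combination of homomorphism counts of $k$-bundles with ends sent to $u,v$. Put
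$$\mu(u,v)=\big(A_{uv},\ (Q_aQ_b)_{uv}\big)_{a,b\le k}.$$
Every nonconstant monomial in the entries of $\mu(u,v)$ is then a linear combination of homomorphism counts of $k$-links with poles sent to $u,v$.

For $F\in\mathcal T_k$ with a chosen pole, consider the function on $V(G)\sqcup V(H)$ that counts homomorphisms sending this pole to a given node. Let $\mathcal W$ be the span of these functions. It contains 1, and it is closed under products by gluing at the chosen poles. Each member has the same sum over $G$ as over $H$.

For every function $g$, the space $\mathcal W$ is also closed under
$$h\mapsto\Big(u\mapsto\sum_v g(\mu(u,v))\,h(v)\Big),$$
where $v$ ranges over the graph containing $u$. For a nonconstant monomial $g$, this operation attaches links. For constant $g$, it gives a constant function. Interpolation covers all other $g$.

Partition the nodes into classes on which all members of $\mathcal W$ agree. As a unital algebra on a finite set, $\mathcal W$ contains the indicator of every class. So each class meets $G$ and $H$ equally, and the class of $u$ determines $\{\!\{(\mu(u,v),\text{class of }v)\}\!\}$.

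Next, $\mu$ determines every $Q_a$, because $Q_1=A$ and $Q_a=\mathbf 1[A+Q_1Q_{a-1}>0]$ for $a\ge2$. The class of $u$ therefore determines the row sums of $Q_a$ at $u$. It also determines $\mu(u,u)$, since $(Q_aQ_b)_{uu}=\sum_vQ_a(u,v)Q_b(u,v)$. Hence, for $u\in V(G)$ and $u'\in V(H)$ in one class, there is a class-preserving bijection $f$ with $f(u)=u'$ and $\mu(u,v)=\mu(u',f(v))$.

The indicator matrix of $d\le a$ is $Q_a+E_a$. Here $E_1=I$, and for $a\ge2$ the matrix $E_a$ is the diagonal indicator of isolated nodes. Expanding $(Q_a+E_a)(Q_b+E_b)$ shows that $f$ preserves $\lambda_k$. Lying in the same class is thus a $\lambda_k$-matching.

**Optimality.** Let $\mathcal F$ be parity-closed, and suppose $\mathrm{Hom}(\mathcal F)$ subsumes GIST-WL($k$). Let $F\in\mathcal T_k$ have an edge. We must show $F\in\mathcal F$, and we may again take $k$ finite.

If $k=1$, then GIST-WL(1) determines $\hom(F,\cdot)$. It therefore distinguishes $X_0(F)$ from $X_1(F)$, and $F\in\mathcal F$. Assume from now on that $k\ge2$.

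**Step 1: Normalizing the pattern.** Form $F^+\in\mathcal T_k$ by three changes.

1. Replace each edge between poles by a path of length 3, and declare one inner node a hub.
2. Lengthen each bundle path to length $k-1$ or $k$, by replacing one of its edges with a path of odd length.
3. At each original pole, attach a new link that is a $4k$-cycle. It has two hubs, four paths of length $k$, and one new pole.

Fold each odd path back and forth onto the edge it replaced, and fold each new cycle onto an edge at its original pole. This is a homomorphism $\varphi:F^+\to F$. In a lift of $\varphi$, summing the equations along an odd path gives the equation of the edge it replaced. So a lift of $\varphi$ restricts to a lift of the identity of $F$.

By Lemma A.2(b), $\hom(F^+,\cdot)$ therefore distinguishes $X_0(F)$ from $X_1(F)$. It suffices to prove $F^+\in\mathcal F$.

The graph $F^+$ has minimum degree at least 2. Each pole is identified by its neighborhood, since it is the only common neighbor of its two neighbors on a new cycle.

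Every bundle of $F^+$ joins a pole to a hub. Any other path between its ends crosses at least three bundles, so has length at least $3(k-1)>k$. The ends are thus at distance at least $k-1$, and a walk of length at most $k$ between them cannot repeat a node. Lemma A.3 applies, with the poles and hubs as branch nodes.

**Step 2: Making the fibers visible.** Choose an integer $B>|V(X_0(F^+))|$, and assign distinct powers $b_x$ of $B$ to the nodes $x$ of $F^+$. Obtain $Y_i$ from $X_i(F^+)$ by replacing each node over $x$ with $b_x$ nonadjacent copies. Copies of adjacent nodes are adjacent.

There are no isolated nodes and $k\ge2$. So each radius-$k$ neighborhood in $Y_i$ consists of all copies of the corresponding neighborhood in $X_i(F^+)$. Consequently
$$|N_k(u)\cap N_k(v)|=\sum_wb_w\,c_w(u,v),$$
where $c_w(u,v)<B$ counts the nodes over $w$ in the original intersection. Each $c_w(u,v)$ is a base-$B$ digit of this number, and so is a function of $\lambda_k(u,v)$.

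Likewise, if $u$ lies over $x$, the nonzero digits of $\deg u$ give the neighborhood of $x$ in $F^+$. The label thus reveals whether $u$ lies over a given pole. On the tree underlying $F^+$, use the factors
$$g_{xy}=\mathbf 1[u\text{ over }x]\ \mathbf 1[v\text{ over }y]\prod_{w\text{ hub of the link }xy}c_w(u,v).$$
The resulting tree sum is $Z(\tau)\prod_{x\text{ pole}}b_x$. By Lemmas A.1(b) and A.3, GIST-WL($k$) distinguishes $Y_0$ from $Y_1$.

**Step 3: Returning to the parity pair.** By assumption, some $F'\in\mathcal F$ has different counts in $Y_0$ and $Y_1$. We have
$$\hom(F',Y_i)=\sum_{\psi:F'\to F^+}\#\{\text{lifts of }\psi\text{ to }X_i(F^+)\}\prod_{z\in V(F')}b_{\psi(z)}.$$
By Lemma A.2(b), some $\psi$ has no lift to $X_1(F^+)$. So $F'$ distinguishes the parity pair of $F^+$, and $F^+\in\mathcal F$. ∎

#### Item 3

Let $F$ have three *corners*, with every two joined by a bundle of two paths of length $k$. The graphs $X_0$ and $X_1$ have $3\cdot8+6(k-1)\cdot2=12k+12$ nodes. Degrees are constant on fibers and independent of the twist. They equal 4 over corners, and 2, 5 or 8 elsewhere.

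Both graphs are connected. Two nodes over a corner that agree in a coordinate share a neighbor, which connects that whole fiber. Every node also has a neighbor in each adjacent fiber.

**Walk counts.** Let $e$ be incident with a corner $h$, and let $u,v$ lie outside the fiber over $h$. We claim that every walk in $F$ has equally many lifts from $u$ to $v$ in $X_0$ and in $X_e$.

Consider a visit of the walk to $h$ through edges $e_1,e_2$, possibly equal. Since $\deg h=4$, there is an even vector $\gamma$ with $\gamma_{e_i}=\mathbf 1[e_i=e]$ for $i=1,2$. Add it to the lifted node at that visit. Doing so at every visit gives a bijection between the two sets of lifts.

It follows that $d(u,v)$ agrees in $X_0$ and $X_e$. So do the $(u,v)$, $(u,u)$ and $(v,v)$ entries of all powers of $A$, $M$, $L$ and $D^{-1/2}LD^{-1/2}$.

Sum the diagonal entries fiber by fiber, choosing a suitable $e$ for each fiber. This shows that each of these matrices has the same spectrum in $X_0$ and $X_1$. The eigenprojections and $L^+$ are then given by the same polynomials in both graphs. Hence the whole Joint-WL label of $(u,v)$ agrees in $X_0$ and $X_e$.

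**GIST($k$) succeeds.** One round determines
$$\sum_{u,v:\ \deg u=\deg v=4}\mathbf 1\big[N_1(u)\cap N_{k-1}(v)\ne\emptyset\big]\cdot|N_k(u)\cap N_k(v)|.$$
This counts the triples $(u,v,w)$ that are pairwise within distance $k$ and have $u,v$ over corners. Group them by their projection to $F$.

A projection that misses a corner contributes equally in both graphs, by the walk counts. Each of the six orderings of the corners contributes $Z(\tau)$. The expansion in Lemma A.3 gives
$$Z(\tau)=8^3\big((3/4)^3+(-1/4)^3(-1)^{|\tau|}\big),$$
which is 208 for $X_0$ and 224 for $X_1$.

**Joint-WL and LFWL($k-1$) fail.** Call two tuples *safe* if they agree off an edge incident with a corner over which none of their entries lies. Safe pairs have equal Joint-WL labels. They also have an extension property:

> If $(u,v)$ and $(u',v')$ are safe and lie over $(x,y)$, and $\{x,y,z\}$ is not the set of corners, then some bijection $w\mapsto w'$ of the fibers over $z$ makes $(u,v,w)$ and $(u',v',w')$ safe.

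To prove it, note that all corners outside $\{x,y\}$ lie in one component of $F-\{x,y\}$. If no corner is deleted, at most two of the six paths are broken. If one is deleted, at most one path between the other two is broken. If two are deleted, only one corner remains.

Choose a corner $h\notin\{x,y,z\}$ and an edge $e$ at $h$. By Lemma A.2(a), the pairs agree off $e$, through some isomorphism $\psi$. Take $w'=\psi^{-1}(w)$.

With $u=v$, the extension property applies to every $z$. Safety of single nodes is therefore a matching for the Joint-WL label, and Joint-WL fails.

For LFWL($k-1$), we show by induction on rounds that safe pairs have equal colors. This holds initially. An update involves only fibers over nodes $z$ within distance $k-1$ of $x$ or $y$. Distinct corners are at distance $k$, so the extension property applies to each such $z$. The resulting bijection keeps $(u,w)$ and $(w,v)$ safe. It therefore preserves their current colors and their distances, and hence membership in $N_{k-1}(u)\cup N_{k-1}(v)$. This completes the induction.

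Finally, for each $(x,y)$, choose $e$ at a corner outside $\{x,y\}$. A fiber-preserving isomorphism $X_1\to X_e$ matches all pairs over $(x,y)$ safely. So the color multisets agree.

**LFWL($k$) subsumes GIST-WL($k$).** Let $G$ and $H$ be connected and not distinguished by LFWL($k$). Let $\chi$ be their common stable coloring.

The color $\chi(u,v)$ determines $\chi(v,v)$ and the multiset of colors $\chi(u,w)$ over the neighbors $w$ of $v$. By induction on distance, it determines $d(u,v)$. Since the update ranges over $N_k(u)\cup N_k(v)$, it then determines $\lambda_k(u,v)$.

Relate $u$ and $u'$ when $\chi(u,u)=\chi(u',u')$. In both colorings $\chi(u,\cdot)$ and $\chi(u',\cdot)$, a node of color $i$ has the same number $m_{ij}$ of neighbors of color $j$. The class sizes satisfy $n_im_{ij}=n_jm_{ji}$, and the class of the root has size 1. By connectivity, all class sizes agree. Any color-preserving bijection now shows that the relation is a $\lambda_k$-matching. ∎

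#### Item 4

**Resistance distance.** Let $\tau$ be an $\mathbb F_2$-vector on the edges of the cycle $\mathbb Z_{35}$. The graph $G_\tau$ has *lane nodes* $(x,\varepsilon)\in\mathbb Z_{35}\times\mathbb F_2$, with $(x,\varepsilon)$ adjacent to $(x+1,\varepsilon+\tau_{x,x+1})$.

Call the seven multiples of 5 *stations*. For each station $x$, add nodes $g_x$ and $h_x$. Join $g_x$ to $(x,0)$, $(x,1)$ and $h_x$, and join $h_x$ to $h_{x+5}$. The result is connected, with 84 nodes and maximum degree 3.

The swap $\varepsilon\mapsto\varepsilon+1$ is an automorphism, and we call its orbits *positions*. Write $G_e$ for $G_\tau$ with $\tau=\mathbf 1_e$. Exchanging the two nodes at one position moves the twist, so all $G_e$ are isomorphic by position-preserving maps. We compare $G_0$ with one of them, $H$.

Distances from a non-lane node $o$ do not depend on $\tau$. Indeed, a path in the quotient by the swap can be lifted backwards from either node at its endpoint.

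A path within the lanes that has at least nine edges passes two consecutive stations. The five edges between them can be replaced by the five-edge route through $g_x,h_x,h_{x+5},g_{x+5}$. Hence $d(u,v)$ is the minimum of

- the numbers $d(o,u)+d(o,v)$ over non-lane nodes $o$, and
- the lengths of lane paths from $u$ to $v$ with at most eight edges.

So $d(u,\cdot)$ depends on $\tau$ only through a window of at most 16 edges, determined by the position of $u$.

Relate $u\in V(G_0)$ and $u'\in V(H)$ if they have the same position. For each position $y$, choose $e$ outside the windows of $u$ and $y$, which is possible because $32<35$. Choose a position-preserving isomorphism $\psi:H\to G_e$ with $\psi(u')=u$, composing with the swap if needed.

For $v$ at position $y$, both $d(u,\cdot)$ and $d(v,\cdot)$ agree in $G_0$ and $G_e$. Taking $f=\psi^{-1}$ at position $y$ therefore gives a $\lambda_\infty$-matching.

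One round of RD determines the sum of all resistances, which is $n\operatorname{tr}L^+$ over unordered pairs. The Laplacian preserves the spaces of swap-symmetric and swap-antisymmetric functions. On the first space its action does not depend on $\tau$. On the second it acts as $\Delta-W_\tau$ on $\mathbb R^{35}$. Here $\Delta$ is diagonal, with entry 3 at stations and 2 elsewhere, and $W_\tau$ is the adjacency matrix of the cycle with signs $(-1)^{\tau_e}$.

The matrix $\Delta^{-1}W_0$ is irreducible and substochastic, with some row sum below 1. Its spectral radius is therefore below 1, and
$$\operatorname{tr}(\Delta-W_\tau)^{-1}=\sum_{j\ge0}\operatorname{tr}\big((\Delta^{-1}W_\tau)^j\Delta^{-1}\big)$$
is an absolutely convergent sum over closed walks. For $G_0$, every walk has positive weight. For $H$, the absolute weights are the same, but a walk once around the cycle has negative weight. The two resistance sums differ.

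**Random walks.** Let $F$ be the 4-cycle $x_1x_2x_3x_4$ with one leaf attached at $x_1$ and another at $x_2$. Each pair of opposite cycle nodes contains a node of degree 3, so neither pair can serve as the hubs of a link. Thus $F\notin\mathcal T_1$. By Steps 1 and 2 of Item 1, GIST-WL($\infty$) does not distinguish the 15-node graphs $\hat X_0$ and $\hat X_1$.

One round of RRWP(3) determines
$$\sum_{u,v}\big((M^2)_{uv}\big)^2=\sum_{\text{closed walks }(u,w,v,w')}\frac1{(\deg u)^2\,\deg w\,\deg w'}.$$
Group the walks by their projection to $\hat F$. If a projection misses an edge $e$ of the 4-cycle, represent $X_1$ by $X_e$. The walks over this projection and all degrees are then the same in both graphs, so the contributions agree.

Every other projection goes once around the 4-cycle. Place the twist on a cycle edge. For $i=1,2$, let $m_i$ be the leaf-edge coordinate of the node chosen over $x_i$. Summing the four edge equations gives $m_1+m_2=|\tau|$, and each such pair $(m_1,m_2)$ has exactly two lifts.

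Degrees are constant over $x_3$ and over $x_4$. Over $x_i$ for $i=1,2$, the degree is larger by one when $m_i=0$. So a lift has weight $C\omega_1(m_1)\omega_2(m_2)$, where $C>0$ and $\omega_i(0)\le\omega_i(1)$. The last inequality is strict unless $v$ lies over $x_i$. The contribution in $\hat X_0$ minus that in $\hat X_1$ is
$$2C\big(\omega_1(0)-\omega_1(1)\big)\big(\omega_2(0)-\omega_2(1)\big)\ge0.$$
It is positive when $v$ lies over $x_3$, so the two sums differ. ∎

### A.3 Proof of Corollary 3.5

(a) By Möbius inversion over node partitions, the number of copies of $C_\ell$ is a linear combination of homomorphism counts from its loopless quotients. The coefficient of $C_\ell$ itself is nonzero. For $\ell\le4$, the quotients are among $C_4$, $C_3$, $K_{1,2}$ and $K_2$, all of which lie in $\mathcal T_1$. Members of $\mathcal T_1$ contain no cycle longer than 4, so $C_\ell\notin\mathcal T_1$ for $\ell\ge5$. Apply Item 1.

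(b) Take the pair of Item 3 for radius $k+1$. GIST($k+1$) distinguishes it. LFWL($k$) does not, and hence neither does GIST-WL($k$).

(c) Items 1 and 2 give the equivalence for $k=1$. If GIST-WL($k$) were equivalent to $\mathrm{Hom}(\mathcal F)$, Item 1 would place every component of every member of $\mathcal F$ in $\mathcal T_1$. GIST-WL(1) would then subsume GIST-WL($k$), which contradicts (b) for $k\ge2$. ∎
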